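# Autoregressive Graph Neural Solvers on Random Regular Graphs: Locality and the Overlap Gap Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are widely used for combinatorial optimization, and random regular graphs are a standard benchmark for them. A GNN of fixed depth with fixed weights is a local algorithm, so at large degree it finds independent sets of at most about half the optimal size. This argument does not cover autoregressive solvers, which evaluate the network $\Theta(n)$ times and let it choose the next vertex. Nor does it cover weights trained on the instance being solved. We extend the barrier to both. For every local objective, we prove that a solver with finitely many vertex states, $O(n)$ decoding steps and scores of bounded variation over time beats the best local algorithm by a fixed margin only with exponentially small probability. The width, weights, training procedure and temperature are arbitrary, and greedy decoding is included. The main tool is a tail bound for message passing whose exponent depends on the number of messages per vertex and not on the number of rounds.

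## 1. Introduction

Many problems in scheduling, routing and network design are optimization problems on graphs, and GNNs offer a way to learn heuristics for them. A common design is autoregressive: the network scores all vertices, one vertex is updated, and the network is evaluated again [1, 2]. The weights are often trained on the very instance to be solved [3, 4]. Whether neural solvers can outperform simple heuristics on random regular graphs has been disputed [4, 5].

Theory gives a partial answer. For large $d$, the largest independent set of a random $d$-regular graph has density about $2\log d/d$ [6]. Because of the overlap gap property, local algorithms reach only about $\log d/d$ [7, 8]. Gamarnik [9] observed that this limit applies to GNNs whose depth does not grow with the graph.

That argument leaves autoregressive and instance-trained solvers open. An autoregressive solver has effective depth $\Theta(n)$. It can give priority to the neighbors of its last update and follow one long path, so that rewiring a single edge redirects the rest of the run. Training on the instance makes every score depend on the whole graph. Such solvers need not be local, and they need not have the stability that overlap gap arguments require.

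In this paper, we show that they are nevertheless no more powerful than local algorithms. Our contributions are the following.

- We prove that the value of an autoregressive solver with $O(n)$ steps is at most the optimal value of local algorithms plus $o(1)$. This holds for every degree $d\ge3$ and every local objective, simultaneously for all weights. Half-optimality for independent sets follows.
- We prove a tail bound for message-passing protocols whose exponent is independent of their depth.
- We apply the result to greedy decoding, prioritized greedy heuristics, local search run to convergence, training during decoding, and sampling with global attention.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 states the main results, and Section 5 applies them to specific solvers. Section 6 discusses what remains open. The detailed proofs are in the appendices.

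## 2. Related Work

**Overlap Gap Barriers.** Gamarnik and Sudan [7] proved that local algorithms are suboptimal for independent sets, and Rahman and Virág [8] found the sharp factor $1/2$. Related barriers hold for low-degree polynomials, shallow circuits and short-time Langevin dynamics [10, 11, 12]. These results use the insensitivity of the algorithm to small changes of the input. The application to GNNs is due to [9]. Recent studies of neural solvers consider sparse graph limits [13] and the cavity method [14].

**Sequential Algorithms.** Local rules that visit the variables in a uniformly random order obey overlap gap barriers [15, 16], because their chains of dependence are short. Online algorithms, which see the graph gradually, are treated in [17]. The closest work to ours is that of Wormald [18] and Hoppen and Wormald [19]. They replace priorities in greedy algorithms by random mixtures of operations, which can then be performed locally. Their method requires regularity conditions on associated differential equations. We need no such conditions, and we allow repeated updates and rules that depend on the instance.

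**Other Methodologies.** Our counting argument uses the vertex and edge entropies of the configuration model, as in [20, 21]. Replacing a subtree by an interactive random process is the idea of the dynamic cavity method [22], and the factorization we use is that of directed information [23]. To our knowledge, the depth-independent bound of Theorem 3 and the simulation of Theorem 2 are new.

## 3. Preliminaries and Notations

Table 1 lists the main symbols. "With high probability" means with probability tending to one as $n\to\infty$ with $dn$ even.

**Table 1.** Main notation.

| Notation | Description |
|---|---|
| $G$ | uniformly random $d$-regular graph on $n$ vertices, $d\ge3$ |
| $R\ge1$ | number of message-passing layers |
| $\mathcal N(v)$ | ball of radius $R$ around $v$ |
| $b$ | $1+d+\dots+d^R$, an upper bound on the size of $\mathcal N(v)$ |
| $\Sigma$, $\sigma_t$ | set of vertex states, and configuration after $t$ steps |
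| $\mathcal T$, $S$ | set of vertex types, and its size |
| $\Phi$, $\alpha$ | objective, and its optimal value for local algorithms |

### 3.1 Graph Neural Networks and Local Objectives

For a configuration $\sigma\in\Sigma^n$, define the *colors*
$$\chi^0_v=\sigma(v),\qquad \chi^{i+1}_v=\big(\chi^i_v,\{\!\{\chi^i_u:u\sim v\}\!\}\big),$$
where double braces denote a multiset. The *type* of $v$ is $\tau_v(\sigma)=\chi^R_v$. The output at $v$ of an $R$-layer message-passing network with input $\sigma$ is a function of $\tau_v(\sigma)$, whatever its width and weights [24, 25].

A *local objective* has the form
$$\Phi(\sigma)=\frac1n\sum_v\varphi(\tau_v(\sigma)),\qquad \varphi:\mathcal T\to[0,1].$$
For independent sets, some states are designated as selected, and $\varphi$ indicates that $v$ is selected and has no selected neighbor. For maximum cut, $\varphi$ is the fraction of neighbors on the other side.

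### 3.2 Autoregressive Solvers

At step $t=1,\dots,T$, a *solver* holds a score table $f_t:\mathcal T\times\Sigma\to\mathbb R$. It draws a vertex $v$ and a state $a$ with probability proportional to
$$\exp f_t\big(\tau_v(\sigma_{t-1}),a\big),$$
and obtains $\sigma_t$ by writing $a$ at $v$. The sequence of these steps is a *run*.

The table $f_t$ may be any function of $G$, $\sigma_0$ and the earlier steps. This covers every way of training the shared weights on the instance. Randomness used in training is handled by conditioning on it.

### 3.3 Local Algorithms and Protocols

A *local algorithm* places i.i.d. labels on the infinite $d$-regular tree. It assigns each vertex a state by applying one measurable, isomorphism-invariant function to its labelled ball of some finite radius. With $o$ denoting the root, set
$$\alpha=\sup_{\text{local algorithms}}\mathbb E\,\varphi(\tau_o).$$

A *protocol* has $H$ synchronous rounds and a finite alphabet containing a symbol $0$ for silence. In each round, every vertex sends one symbol through each of its $d$ ports and then receives its neighbors' symbols. At the end it outputs a state. All vertices run the same randomized program, which uses no identifiers and treats the ports symmetrically. The program may depend on $n$. Only nonzero symbols count as *messages*.

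We use the following known facts.

**Lemma 1.**

1. [6, 8] For every $\xi>0$ and all large $d$, the graph $G$ has an independent set of size $(2-\xi)n\log d/d$ with high probability. Every independent set produced by a local algorithm has density at most $(1+\xi)\log d/d$.
2. [26, Theorem 4.16], [27] For every $\zeta>0$ there is $\delta_0>0$ such that, with high probability, every set $A$ of at most $\delta_0n$ vertices spans at most $(1+\zeta)|A|$ edges, and $G$ has at most $\log n$ cycles of length at most $1/\zeta$.
3. [27] The configuration model, a uniform perfect matching of the $dn$ ports, is simple with probability bounded away from zero. Conditioned on being simple, it has the law of $G$.

## 4. Main Results

### 4.1 Assumptions

The quantities $d,R,\Sigma,\varphi$ and the constants below do not depend on $n$.

**Assumption 1.** The set $\Sigma$ is finite. The initial states $\sigma_0(v)$ are i.i.d. and independent of $G$. They may be constant.

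**Assumption 2.** The number of steps satisfies $T\le Cn$, where $C\ge1$.

**Assumption 3.** On every run,
$$\sum_{t<T}\min\{1,\|f_{t+1}-f_t\|_\infty\}\le V.$$

A network that is trained arbitrarily and then decoded has $V=0$. Assumption 3 also permits slow drift and a bounded number of arbitrary changes. It places no bound on the scores themselves.

### 4.2 Performance Bound

**Theorem 1 (Locality barrier).** For every $\gamma>0$ there is $c=c(d,R,C,\gamma)>0$ such that the following holds with high probability over $(G,\sigma_0)$. Every solver satisfying Assumptions 1–3 has
$$\mathbb P\Big(\max_{t\le T}\Phi(\sigma_t)\ge\alpha+\gamma\ \Big|\ G,\sigma_0\Big)\le e^{-cn}.$$

The bound is simultaneous over solvers, so it applies to each of many runs even if the network is retrained between them. A union bound and Lemma 1(1) give the following.

**Corollary 1 (Half-optimality).** Let $\xi>0$ and let $d$ be large in terms of $\xi$. There is $c>0$ such that, with high probability, none of $\lfloor e^{cn/2}\rfloor$ runs satisfying Assumptions 1–3 finds an independent set larger than $(1/2+\xi)$ times the optimum. Arbitrary training on the instance is allowed between runs.

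**Remarks.**

- **The value $\alpha$ is sharp.** A local algorithm can be approximated by one with finitely many labels. After enlarging $\Sigma$ and $R$, a solver can hold these labels in its initial states and write the outputs in $n$ steps.
- **The role of finite states.** With a distinct feature at each vertex, a wide network trained on the instance could memorize an optimal solution.
- **The role of the step bound.** Given unboundedly many steps, uniformly random updates visit every configuration.
- **The role of bounded variation.** A solver allowed to change its table at every step can mark an undecided vertex and then choose the table that writes that vertex's optimal value. It finds an optimum in $2n$ steps.

**Table 2.** Algorithms whose performance has been related to that of local algorithms.

| Reference | Algorithms | Order of updates | Rule fitted to the instance |
|---|---|---|---|
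| [9] | GNNs of fixed depth | parallel | no |
| [15, 16] | sequential local rules on random formulas | uniformly random | no |
| [18, 19] | greedy deletion rules | priorities, under regularity conditions | no |
| Theorem 1 | finite-state solvers with $O(n)$ steps | chosen by arbitrary scores | yes |

### 4.3 Reduction to Protocols

We prove Theorem 1 in three steps.

- **Step 1** removes the dependence of the tables on the instance (Lemma 2).
- **Step 2** replays a run by a protocol with boundedly many rounds, losing a factor $e^{\varepsilon n}$ in probability (Theorem 2).
- **Step 3** bounds the success probability of the protocol (Theorem 3).

The difficulty is that the number of rounds $H$ grows as $\varepsilon\to0$. Propagating a perturbation round by round gives a tail exponent of order $d^{-O(H)}$, which is too small to absorb $\varepsilon$. We therefore keep the number of messages bounded independently of $\varepsilon$, and obtain an exponent that depends only on that number.

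A *$Q$-schedule* is a deterministic sequence of tables that is constant on each of at most $Q$ intervals of steps.

**Lemma 2.** For $\eta\in(0,1)$ and $Q=1+\lceil V/\eta\rceil$, there is a set $\mathcal F$ of $Q$-schedules, of size polynomial in $n$, with the following property. For all $G,\sigma_0$, every solver and every run,
$$\mathbb P(\text{run})\le e^{5\eta T}\sum_{F\in\mathcal F}\mathbb P_F(\text{run}).$$

**Theorem 2 (Replay).** Let $B=dR+(dR+1)bC$. For every $\varepsilon>0$ and $Q$ there are a constant $H_0$ and sets $\mathcal G_n$ with $\mathbb P(G\in\mathcal G_n)\to1$ such that the following holds for large $n$. For each $Q$-schedule $F$ and each $T\le Cn$ there is a list of at most $n^{H_0}$ protocols $\Pi$, with at most $H_0$ rounds and a fixed alphabet, such that
$$\mathbb P_F(\sigma_T\in\mathcal E)\le e^{-n/2}+e^{\varepsilon n}\sum_\Pi\mathbb P_\Pi\big(\text{output}\in\mathcal E,\ \text{at most }Bn\text{ messages}\big)$$
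for all $G\in\mathcal G_n$, all $\sigma_0$ and all $\mathcal E\subseteq\Sigma^n$. In each protocol, vertex $v$ is given $\sigma_0(v)$.

**Theorem 3 (Depth-independent tail bound).** For all $B,\gamma>0$ there is $c_0=c_0(d,R,B,\gamma)\in(0,1]$ such that every protocol on the configuration model satisfies
$$\mathbb P\big(\Phi(\text{output})\ge\alpha+\gamma,\ \text{at most }Bn\text{ messages}\big)\le n^{O(1)}e^{-c_0n}.$$
The exponent $O(1)$ depends only on $d,R,\Sigma$, the number of rounds and the alphabet size.

These statements are proved in Appendices A, B and C.

*Proof of Theorem 1.* We may take $T=\lfloor Cn\rfloor$. Take $B$ from Theorem 2 and $c_0$ from Theorem 3, and set $\eta=c_0/(40C)$ and $\varepsilon=c_0/2$. Define
$$\Psi(G,\sigma_0)=\sum_{F\in\mathcal F}\sum_{t\le T}\mathbb P_F\big(\Phi(\sigma_t)\ge\alpha+\gamma\mid G,\sigma_0\big).$$
After averaging, $\sigma_0(v)$ is private randomness of $v$. Theorems 2 and 3 and Lemma 1(3) therefore give
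$$\mathbb E\big[\Psi\,\mathbf 1_{G\in\mathcal G_n}\big]\le n^{O(1)}e^{-c_0n/2}.$$
By Markov's inequality, $\Psi\le e^{-c_0n/4}$ with high probability. By Lemma 2, every solver then succeeds with probability at most $e^{c_0n/8}\Psi\le e^{-c_0n/8}$. ∎

## 5. Theoretical Implications

### 5.1 Greedy Decoding and Classical Heuristics

Fix a table $f$. Greedy decoding with uniformly random tie-breaking is the limit of the solvers with tables $\beta f$ as $\beta\to\infty$. Forbidding moves according to their type is a similar limit. For each $n$ there are finitely many runs, and Theorem 1 is uniform over tables, so its bound passes to these limits.

This covers the greedy rule of [1] with local feasibility constraints. Its pooled term is added to every vertex's score and does not affect the choice. It also covers prioritized heuristics such as minimum-degree greedy, with any bounded message-passing lookahead. For maximum cut, it covers steepest ascent and random improving flips run until convergence, since they make at most $dn/2$ flips.

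### 5.2 Training During Decoding

Consider an $R$-layer graph convolutional network with the normalized adjacency filter, $\tanh$ activations, input matrix $X$, and weights of spectral norm at most $\kappa$. The layerwise estimate of Yang et al. [28, Lemma 6] bounds the change of an output by
$$\kappa^{R-1}\|X\|_F\sum_k\|\Delta W^{(k)}\|_2 .$$
Only the inputs in $\mathcal N(v)$ affect the output at $v$. For inputs of norm at most one, we may therefore replace $\|X\|_F$ by $\sqrt b$. At a fixed temperature, Assumption 3 thus holds whenever the weights travel a bounded total distance. One example is a clipped gradient step of size $O(1/n)$ after every move.

### 5.3 Global Pooling and Attention

In a network with mean pooling or global softmax attention, the score table is a function of the empirical distribution of types. For bounded weights, fixed width and Lipschitz activations, this function has a Lipschitz constant independent of $n$. One step changes the distribution by at most $2b/n$ in $\ell_1$. Sampling from such a network at a fixed temperature therefore satisfies Assumption 3.

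## 6. Conclusion and Further Remarks

Under Assumptions 1–3, choosing the order of updates and fitting shared weights to the instance give no asymptotic advantage over local algorithms on random regular graphs. Three questions remain outside our result.

*What happens after superlinearly many steps?* Our constants are poor, and we obtain no bound for $n^{1+\xi}$ steps.

*What can trainable vertex embeddings achieve?* The method of [4] trains a separate vector at each vertex. These vectors can encode any solution, so a barrier for long training would have to use the training dynamics.

*Can global information help greedy decoding?* At zero temperature, a pooled feature can reorder the scores many times, and Assumption 3 may fail.

## Appendix: Preliminaries

We write $\operatorname{Ent}$ for entropy and $D(\cdot\|\cdot)$ for relative entropy. We use the chain rule, convexity, Pinsker's inequality and the entropy estimates for multinomial coefficients [29]. We also use $\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2\le D(p\|p')$. Tables are written multiplicatively, as $w=e^f$.

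**Lemma 3.** For every table $w$ and every $\Gamma>1$ there is a table $\tilde w$ with entries in $[\Gamma^{-S|\Sigma|},1]$ and the following property. If a list of at most $k$ entries, with repetitions allowed, has total weights $Z$ and $\tilde Z$, then each listed entry $e$ satisfies
$$\frac{w(e)}Z\le\Big(1+\frac k\Gamma\Big)\frac{\tilde w(e)}{\tilde Z}.$$

*Proof.* Sort the entries as $w_1\ge w_2\ge\cdots$. Set $\tilde w_1=1$ and $\tilde w_{i+1}/\tilde w_i=\max\{w_{i+1}/w_i,1/\Gamma\}$. Given a list, rescale both tables so that its largest entry equals one. On the list we then have $w\le\tilde w$, with strict inequality only where $\tilde w\le1/\Gamma$. Hence $\tilde Z\le Z+k/\Gamma\le(1+k/\Gamma)Z$. ∎

## Appendix A: Proof of Lemma 2

A run determines its tables. Start a new interval whenever $f_t$ differs by more than $\eta$ from the first table of the current interval. By Assumption 3, there are at most $Q$ intervals.

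On each interval, replace all tables by the first one, apply Lemma 3 with $\Gamma=n|\Sigma|/\eta$, and round the logarithms of the entries to multiples of $\eta$. The original probability of each step is at most $e^{2\eta}(1+\eta)e^{2\eta}\le e^{5\eta}$ times its new probability.

The number of possible rounded tables is polylogarithmic in $n$. Let $\mathcal F$ consist of all $Q$-schedules that use them. ∎

## Appendix B: Proof of Theorem 2

Constants in $O(\cdot)$ depend only on $d,R,\Sigma,C$. It suffices to prove the theorem with $O(\varepsilon)$ in place of $\varepsilon$.

We divide the run into short blocks. The region affected by a block is nearly a forest, and we cut it into small pieces. The protocol replays each piece separately and guesses what happens near the cuts.

### B.1 Constants and blocks

Choose constants in the following order.

1. Choose $j_0\ge1$ with $j2^{-j}\le\varepsilon$ for all $j\ge j_0$. Choose $j_1$ with $\sum_{j=j_0}^{j_1}1/j\ge2b^2C/\varepsilon$. Put $\zeta=4^{-j_1}$.
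2. Let $\mathcal G_n$ consist of the graphs satisfying Lemma 1(2) for this $\zeta$.
3. Choose $\Lambda\ge\max\{8b,S,1/\zeta\}$ large enough for Lemma 5.
4. Put $\delta_1=\min\{\delta_0/b,\zeta/Q\}$ and $\delta_{i+1}=\delta_i/(9\Lambda^2)$ for $i<I$, where $I=\lceil4\Lambda bS(C+1)/\zeta\rceil$.

Fix $G\in\mathcal G_n$ and $\sigma_0$. For $\delta\in\{\delta_1,\dots,\delta_I\}$, divide the run into $M$ blocks of $m=\lfloor\delta n\rfloor$ steps, the last possibly shorter. Then $Mm\le(C+1)n$. The following terms refer to a single block.

- A step at $v$ *touches* the vertices of $\mathcal N(v)$. The set of all touched vertices is $A$, so $|A|\le bm$.
- A *source* is a vertex that is updated while still untouched. That update is its *source step*.
- $n_s$ is the number of vertices of type $s$ at the start of the block. The type is *common* if $n_s\ge\Lambda m$, and *rare* otherwise.
- A step is *surplus* if its vertex currently has a common type and it is not the first step in its component of $G[A]$.
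- The block is *clean* if it has $m$ steps, uses one table, and each rare type has at most $m/\Lambda$ vertices at both ends of the block.

**Lemma 4.** For every run, some $\delta_i$ gives at most $2\zeta n/m$ blocks that are not clean.

*Proof.* The intervals $[\delta_in/(4\Lambda),\,2\Lambda\delta_in]$ are disjoint. Hence for some $i$ there are at most $S(T+1)/I$ times at which some type count lies in the $i$-th interval. Take $\delta=\delta_i$.

Suppose a full block violates the condition on rare types. At one of its ends, some count lies between $m/\Lambda$ and $(\Lambda+b)m$. A step changes this count by at most $b$, so the block contains at least $m/(2\Lambda b)$ of the times above. Each time belongs to at most two blocks. There are therefore at most $4\Lambda bS(T+1)/(Im)\le\zeta n/m$ such blocks.

At most $Q\le\zeta n/m$ further blocks are short or contain a change of table. ∎

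**Lemma 5.** With probability at least $1-e^{-n/2}$, for every $\delta_i$ the clean blocks contain at most $\zeta n$ surplus steps in total.

*Proof.* Condition on the start of a block at which at most $m$ vertices have rare types. Every clean block has this property. Let $x$ be the number of surplus steps. To bound $\mathbb P(x=k)$, take a union bound over the following data.

- A label for each step: surplus, first in its component with a specified common type, or neither. There are at most $(S+2)^m$ choices.
- The vertex of each first step of common type $s$. It is untouched before that step, so there are at most $n_s$ choices.
- The set of vertices of first steps of rare type. There are at most $2^m$ choices.
- The set $A$. Each component has a known vertex, so a search using $d$ bits per discovered vertex specifies $A$. There are at most $2^{dbm}$ choices.
- The vertices of the surplus steps. There are at most $(bm)^k$ choices.

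At each step, vertices of equal type are equally likely. A specified vertex of common type $s$ is thus chosen with conditional probability at most $1/(n_s-bm)\le2/n_s\le2/(\Lambda m)$. With $C_1=4(S+2)2^{db}$, we obtain
$$\mathbb P(x=k)\le C_1^m(2b/\Lambda)^k,\qquad \mathbb E\,(\Lambda/4b)^x\le2C_1^m .$$
Set $x=0$ in all other blocks and condition successively. The sum of the $x$ exceeds $\zeta n$ with probability at most $2^MC_1^{(C+1)n}(4b/\Lambda)^{\zeta n}$. For large $\Lambda$ and then large $n$, this is at most $e^{-n}$. Sum over the $I$ values of $\delta$. ∎

From now on we consider only runs satisfying Lemma 5, with $\delta$ chosen by Lemma 4. All choices below are made by fixed deterministic rules.

### B.2 Pieces

Within a block, let $m_v$ be the number of updates of $v$, and let $m_v^*$ be the largest $m_u$ within distance $2R$ of $v$. Put
$$y_j=\sum_{\text{blocks}}\sum_vm_v\mathbf 1\{m_v\le2^j<m_v^*\}.$$
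For $m_v\ge1$ we have $m_v(1+\log_2(m_v^*/m_v))\le2m_v^*$, so $\sum_jy_j\le2b^2T$. We can therefore choose $j\in[j_0,j_1]$ with $y_j\le\varepsilon n/j$. Set
$$L=2^j,\qquad K=4^j .$$

Build a forest on $A$ by following the steps of the block. Each source becomes a root. At a step at $v$, attach every other newly touched vertex to a neighbor closer to $v$.

Repeatedly detach a minimal descendant subtree with at least $K$ vertices. This removes at most $|A|/K$ edges and leaves rooted trees with at most $dK$ vertices. Call these trees *pieces*. The pieces themselves form a rooted forest, linked by the removed edges.

If the block is not clean, let $X=A$. Otherwise let $X$ consist of:

1. the endpoints of all edges of $G[A]$ that are not edges of a piece;
2. the vertices of surplus steps;
3. the vertices of $A$ whose type is rare at either end of the block;
4. the vertices with $m_v>L$.

A vertex of $A$ is *regular* if its distance to $X$ exceeds $R$, and *irregular* otherwise.

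**Lemma 6.** Let $v$ be a regular vertex of a piece $P$.

(a) All edges of $G[A]$ at $v$ belong to $P$. Every step touching $v$ is made in $P\setminus X$, and every step at $v$ touches only $P$.

(b) At each step at $v$ other than a source step, $v$ has a rare type. At the end of the block it has a common type.

Moreover, let $Y$ count the steps of a block made outside $X$ but within distance $2R$ of $X$. Then
$$\sum_{\text{blocks}}(|X|+Y)=O(\varepsilon n/j).\tag{B.1}$$

*Proof.* A shortest path between an updated vertex and a vertex it touches lies in $A$. If one of its ends is regular, the path avoids $X$ and so uses only edges of one piece. This gives (a). Items 2 and 3 give (b).

A component of $G[A]$ with $k$ vertices, $e$ edges and $r$ sources has $(e-k+1)+(r-1)$ edges outside the original forest. The first term vanishes for trees. Otherwise it is at most $\zeta k+1$, which is at most $2\zeta k$ except in at most $\log n$ components containing short cycles. The second term counts sources that make a surplus step or start with a rare type.

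By Lemmas 4 and 5, items 1–3 and the blocks that are not clean therefore contribute $O(\zeta n+n/K)=O(n/K)$ vertices in total. They contribute $O(Ln/K)=O(n/L)$ to $\sum Y$. Item 4 contributes at most $T/L$ vertices, and at most $y_j$ to $\sum Y$. Since $1/L\le\varepsilon/j$, (B.1) follows. ∎

We next assign a *stage* to each piece. Let $J=\lceil1/\delta\rceil$. Among the pieces of positive depth in the forest of pieces, choose the least populated residue class of depths modulo $J$, and call its members *anchors*. There are at most $\delta bT$ anchors over all blocks.

The stage of a piece is its distance to the nearest ancestor, possibly itself, that is an anchor or is rooted at a source. Stages lie in $\{0,\dots,J-1\}$.

### B.3 Records

The *memory* of a vertex consists of its state and its neighbors' colors of depths $0,\dots,R-1$, indexed by port. It determines the type.

After a step at $v$, an $R$-round *broadcast* updates all memories. In round $i$, each vertex within distance $i-1$ of $v$ sends its new color of depth $i-1$ to all its neighbors. It can compute this color from the earlier rounds, and the colors of that depth at more distant vertices have not changed. The broadcast uses at most $dbR$ messages, all inside $\mathcal N(v)$.

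A step is *relevant* to a piece $P$ if it touches a regular vertex of $P$, or touches a non-root vertex of $P$ for the first time. Its *trace* is the part of its broadcast on the edges of $P$, which is nonempty. By Lemma 6(a), $P$ has at most $dK(L+1)$ relevant steps. A step at a regular vertex that is not a source step is a *clock step*.

The *record* of a run consists of $\delta$, $j$ and, for each block:

- the sources;
- the rooted pieces, their stages, and the edge joining each piece of positive stage to its parent;
- the set of regular vertices;
- the ordered list of traces of each piece;
- the configuration at the end of the block.

Many runs can share a record, since it omits the order of steps in different pieces. The traces determine the states written at regular vertices. They also determine, before each relevant step of $P$, which regular vertices of $P$ have been touched and what their types are.

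For a clock step in $P$, let $Z$ be the total weight of all moves at touched regular vertices of $P$ that have a rare type. Let $r_s$ be the number of sources of type $s$ in a block. Define
$$W=\prod_{\text{blocks}}\Bigg[\prod_s\prod_{i=1}^{r_s}\frac{i}{\max\{n_s-bm,\,i\}}\ \prod_{\substack{\text{regular}\\\text{sources}}}\frac{w(s,a)}{\sum_{a'}w(s,a')}\ \prod_{\substack{\text{clock}\\\text{steps}}}\frac{w(s,a)}Z\Bigg].\tag{B.2}$$
In the last two products, $s$ is the type before the step and $a$ is the state written. These products are empty in blocks that are not clean, so the table $w$ is unambiguous.

**Lemma 7.** A record has probability at most $W$ under the schedule.

*Proof.* Fix the record. Call an initial segment of a run *compatible* if it extends to a run with this record. A clock step uses its factor in (B.2). A source step of type $s$ uses the factor whose index $i$ is the number of such sources remaining before the step. If the source is regular, it also uses the factor for its state.

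Let $W_t$ be the product of the unused factors if the first $t$ steps are compatible, and zero otherwise. Then $W_0=W$, and $W_T$ is the indicator of the record. It suffices to show that $W_t$ is a supermartingale. Given a compatible past, condition on which of the following disjoint sets contains the next vertex.

- *The untouched vertices of type $s$.* The vertex is uniform in this set. If $i$ recorded sources of type $s$ remain, the set has at least $\max\{n_s-bm,i\}$ elements, and compatibility requires choosing one of those $i$. A regular source must also write its recorded state.
- *The touched regular vertices of rare type in a piece $P$.* Compatibility requires the step to match the next trace of $P$. Its conditional probability is zero or the factor $w(s,a)/Z$.
- *All other vertices.* No factor is used.

In each case, the probability of remaining compatible is at most the product of the factors used. ∎

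### B.4 The protocol

The parameters of the protocol are $\delta$, $j$ and, for each block, the set of common types and the numbers $p_s=r_s/n_s$, with $0/0=0$. There are polynomially many possible values, and we list a protocol for each. This list does not depend on $G$ or $\sigma_0$.

Put
$$\Gamma=d|\Sigma|K^2,\qquad N_0=K\Gamma^{S|\Sigma|+1},\qquad N=dK(L+1)N_0,\qquad \ell=NR+2 .$$
All four are $K^{O(1)}$. For each block, let $w$ be the table at its first step, and let $\tilde w$ be given by Lemma 3.

The protocol first fills the memories in $R$ rounds. It then runs one *phase* per block. A phase has $J$ stages. A stage has $\ell$ rounds: an opening round, $N$ *ticks* of $R$ rounds each, and a closing round. Let $H$ be the total number of rounds. The alphabet consists of $0$, the colors, and a symbol called *ping*.

The default behavior of a vertex is as follows.

1. In the opening round of stage 0, a vertex of type $s$ becomes a *seed* with probability $p_s$. A seed draws $a$ with probability proportional to $w(s,a)$ and fires $a$ in the first tick.
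2. To *fire* $a$ is to write the state $a$ at the start of a tick. In round $i$ of a tick, a vertex that has fired or already received a color in that tick sends its color of depth $i-1$ to all neighbors. Received colors are stored.
3. A vertex that has fired or received a color earlier in the current stage is *armed*. At the start of each tick, an armed vertex of rare type $s$ fires $a$ with probability $\tilde w(s,a)/\Gamma$.
4. A vertex whose memory has the special value *inert* sends nothing and stays inert. Pings do not affect memories.

Situations not described here are resolved in any fixed way that is symmetric in the ports.

In any round of a phase, a vertex may *deviate* instead. It then takes a uniformly random memory, possibly inert, and sends uniformly random symbols. A deviation has $O(1)$ possible outcomes.

A vertex is *alert* if it became a seed, received a message or deviated earlier in the current stage or in the preceding one. In each round, an alert vertex deviates with probability $1/(K\ell)$. Any other vertex deviates with probability $1/(KH)$.

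### B.5 Replaying a record

An *execution* is a realization of all random choices of the protocol. It *replays* a record if the following holds in every phase.

- The seeds are exactly the sources.
- In the stage of each piece, its traces appear on its edges in the recorded order, one per tick. The trace of a clock step follows fewer than $N_0$ idle ticks. Every other trace appears in the first available tick.
- An irregular root becomes inert by deviating at the start of the first tick of its stage. Any other irregular vertex does so in the round after its first message, unless that is the closing round. An irregular vertex also deviates, staying inert, whenever a trace requires it to send.
- In the closing round of its stage, each irregular vertex deviates to take its correct memory for the end of the block. In that round it also pings the roots of its child pieces of positive stage.
- There are no other deviations or messages.

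These requirements are consistent with the default behavior. By Lemma 6(a), each regular vertex receives all its messages from the true broadcasts, in the true order. Rule 2 therefore makes it relay the traces correctly. Vertices outside $A$ receive nothing, as in the true broadcasts. Hence all memories are correct at the end of each phase, and the output is $\sigma_T$. The number of messages is at most $dRn+dbRT+bT\le Bn$.

Every deviation is made by an alert vertex, except possibly the first deviation of an anchor's root. Indeed, every other root is a seed or has been pinged. A non-root vertex hears from its parent in the trace of the step that first touches it, before it has to send.

For a fixed protocol, different records have disjoint sets of replays, because an execution determines the record:

- the sources are the seeds, and the irregular vertices are those that deviate;
- the edges of pieces are those that carry colors;
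- the roots are the seeds and the vertices that deviate before receiving a color;
- the stages, linking edges, traces and end configurations can be read off directly.

**Lemma 8.** The protocol with the parameters of a record replays that record with probability at least $e^{-O(\varepsilon n)}W$.

*Proof.* The probability of an execution is the product of the probabilities of its random choices. We group these into four kinds, and then sum over the lengths of the idle periods.

*Rounds without a deviation.* There are at most $3\ell bT$ pairs of a round and an alert vertex, and at most $nH$ other pairs. Their total factor is at least $e^{-O(n/K)}$.

*Deviations.* A block has at most $b|X|$ irregular vertices. Apart from sending traces, each deviates at most twice. A relevant step in which an irregular vertex sends is made within distance $2R$ of $X$. That step is either made outside $X$ or is the first step at its vertex.

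By (B.1), there are thus $O(\varepsilon n/j)$ deviations. Each one made by an alert vertex has probability at least $K^{-O(1)}=e^{-O(j)}$. The anchors contribute a further factor of at least
$$\exp\big(-O(\delta n(j+\log(1/\delta)))\big)\ge e^{-O(\varepsilon n)},$$
where we used $\delta\le4^{-j_1}$.

*Seeds.* The states drawn by regular seeds give the second product in (B.2). Those drawn by irregular seeds are unrestricted. Since $r_s$ is a mode of $\mathrm{Bin}(n_s,p_s)$, the required seed set of type $s$ has probability at least $1/\big((n+1)\binom{n_s}{r_s}\big)$.

Relative to (B.2), the loss is at most $n+1$ times
$$\prod_{i=1}^{r_s}\frac{n_s-r_s+i}{\max\{n_s-bm,i\}}.$$
This product is always at most $2^{n_s}$, and it is at most $\exp(2bmr_s/n_s)$ when $n_s\ge2bm$. It is therefore $e^{O(m/\Lambda)}$ in clean blocks and $e^{O(m)}$ in the others. By Lemma 4, the total loss is $e^{O(\zeta n)}$.

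*Firing under rule 3.* The armed regular vertices of a piece are exactly its touched regular vertices. Let $\tilde Z$ be the total $\tilde w$-weight of moves at those of rare type, and let $z=\tilde Z/\Gamma\le1/K$. In a given tick, none of them fires with probability at least $1-z$. This bounds the factor for each trace that is not a clock step.

Before a clock step we have $z\ge\Gamma^{-S|\Sigma|-1}$, so $zN_0\ge K$. Summing over the idle period gives a factor of at least
$$\sum_{i<N_0}(1-z)^{i+1}\frac{\tilde w(s,a)}\Gamma\ \ge\ \Big(1-\frac1K\Big)(1-e^{-K})\frac{\tilde w(s,a)}{\tilde Z}\ \ge\ e^{-O(1/K)}\frac{w(s,a)}Z .$$
The last inequality is Lemma 3 with $k=dK|\Sigma|$.

All traces fit into $N$ ticks. After the last one, no regular vertex has a rare type by Lemma 6(b), so rule 3 produces no further firing. The idle periods can be chosen separately for all clock steps, so the sums factorize. There are at most $bT$ traces, which gives a total loss of $e^{O(n/K)}$.

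Since $\zeta\le1/K\le\varepsilon$, multiplying the four estimates proves the lemma. ∎

Sum Lemmas 7 and 8 over all records that end in $\mathcal E$, using the disjointness of their replays. Adding the probability excluded by Lemma 5 proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

We first show that a likely execution has vertex statistics close to those of one vertex talking to independent neighbors. We then reproduce such statistics by a local algorithm.

### C.1 Counting transcripts

Append $R$ rounds in which each vertex computes its type in the output configuration. The message bound becomes $B'n$ with $B'=B+dR$. Let $H$ now include these rounds.

The *transcript* $\omega$ of a vertex consists of its sent vectors $x_t$, its received vectors $y_t$, and its output. Write $\varphi(\omega)$ for the objective at the computed type, with value zero if that type is ill-formed. Let $\lambda(\omega)$ be the probability that the program produces these sent vectors and this output when fed the fixed sequence $(y_t)$.

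A *history* $h=(x_t,y_t)_{t\le H}$ is the sequence of symbols at one port. Let $\bar h$ be the history with sent and received symbols exchanged.

For an execution, let $\mu$ be the empirical law of the $n$ transcripts, and let $\pi$ be the empirical law of the $dn$ histories. Then $\mu$ determines $\pi$, and $\pi(h)=\pi(\bar h)$. Define
$$q_t(\cdot\mid h_{<t})=\pi(y_t=\cdot\mid h_{<t}),\qquad q(h)=\prod_tq_t(y_t\mid h_{<t}),$$
with an arbitrary choice on histories of probability zero. By symmetry, $\pi(x_t=\cdot\mid h_{<t})=q_t(\cdot\mid\bar h_{<t})$. Finally, set
$$\nu(\omega)=\lambda(\omega)\prod_{i=1}^dq(h^i),\qquad \Delta=D(\mu\|\nu),$$
where $h^i$ is the history at port $i$. Thus $\nu$ is the law of the transcript of a vertex whose $d$ neighbors answer independently according to $q$.

**Lemma 9.** The empirical law equals a given $\mu$ with probability at most $n^{O(1)}e^{-n\Delta/2}$.

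*Proof.* At most $e^{n\operatorname{Ent}(\mu)}$ assignments of transcripts to vertices have empirical law $\mu$. The probability of an assignment is $\prod_v\lambda(\omega_v)$ times the probability that the matching pairs every history $h$ with $\bar h$.

With $N_h=dn\pi(h)$, the latter probability is
$$\frac{\prod_{\{h,\bar h\}:\,h\ne\bar h}N_h!\ \prod_{h=\bar h}(N_h-1)!!}{(dn-1)!!}\le\Big(dn\,\frac{\prod_hN_h!}{(dn)!}\Big)^{1/2}\le n^{O(1)}e^{-dn\operatorname{Ent}(\pi)/2}.$$
Let $\hat\pi(h)=q(h)q(\bar h)$, which is a probability law on histories. The resulting exponent per vertex is
$$\operatorname{Ent}(\mu)+\mathbb E_\mu\log\lambda-\frac d2\operatorname{Ent}(\pi)=-\Delta+\frac d2D(\pi\|\hat\pi).\tag{C.1}$$

Apply the chain rule to $\Delta$ in the order $x_1,y_1,x_2,y_2,\dots$, and keep only the terms for the $y_t$:
$$\begin{aligned}
\Delta&\ge\sum_t\mathbb E_\mu D\Big(\mu(y_t\mid x_{\le t},y_{<t})\,\Big\|\bigotimes_iq_t(\cdot\mid h^i_{<t})\Big)\\
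&\ge\sum_t\sum_i\mathbb E_\mu D\big(\mu(y_t^i\mid x_{\le t},y_{<t})\,\big\|\,q_t(\cdot\mid h^i_{<t})\big)\\
&\ge d\sum_t\mathbb E_\pi D\big(\pi(y_t\mid h_{<t},x_t)\,\big\|\,q_t(\cdot\mid h_{<t})\big)=d\,D(\pi\|\hat\pi).
\end{aligned}$$
The second inequality is superadditivity with respect to a product law. The third is convexity, after choosing a uniform port and conditioning only on the symbols at that port. Hence (C.1) is at most $-\Delta/2$. ∎

### C.2 Accumulating errors by messages

Let $\nu_1$ be the law of the history at one port under $\nu$. It is the same for all ports, so $D(\pi\|\nu_1)\le\Delta$.

Consider a vertex whose other $d-1$ neighbors answer independently according to $q$. Let $k_t(\cdot\mid h_{<t})$ be the conditional law of its next symbol at the remaining port. This is also the conditional law of $x_t$ under $\nu_1$. Define
$$\theta_t(h)=\big\|k_t(\cdot\mid h_{<t})-q_t(\cdot\mid\bar h_{<t})\big\|_{\mathrm{TV}},\qquad\Theta=\sum_t\theta_t .$$

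**Lemma 10.** If the execution has at most $B'n$ messages, then $\mathbb E_\pi\Theta\le2\sqrt{B'\Delta}+\Delta$.

*Proof.* For two laws $p,p'$ on the alphabet,
$$\begin{aligned}
\|p-p'\|_{\mathrm{TV}}&\le\sum_{x\ne0}|p(x)-p'(x)|\\
&\le\sum_{x\ne0}\Big(2\sqrt{p(x)}\,\big|\sqrt{p(x)}-\sqrt{p'(x)}\big|+\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2\Big)\\
&\le2\sqrt{(1-p(0))\,D(p\|p')}+D(p\|p').
\end{aligned}$$
Take $p=q_t(\cdot\mid\bar h_{<t})$ and $p'=k_t(\cdot\mid h_{<t})$. The sum of $\mathbb E_\pi(1-p(0))$ over $t$ is the mean number of messages per port, which is at most $B'$. By the chain rule, the sum of $\mathbb E_\pi D(p\|p')$ is at most $D(\pi\|\nu_1)\le\Delta$. Apply the Cauchy–Schwarz inequality. ∎

The number of rounds does not appear in this bound.

### C.3 Constructing a local algorithm

Run the protocol on the infinite $d$-regular tree, with the following modification on each edge. Each endpoint keeps its own history of what its program sent and received. An edge is initially *intact*.

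- On an intact edge, consider an endpoint with history $h_{<t}$ that sends $x$. A symbol $\tilde x$ is delivered in its place. It is drawn conditionally on $x$ from a maximal coupling of $k_t(\cdot\mid h_{<t})$ and $q_t(\cdot\mid\bar h_{<t})$.
- If $\tilde x\ne x$ at either end, the edge is *broken* from the next round on.
- On a broken edge, each endpoint receives a fresh symbol from $q_t(\cdot\mid h_{<t})$, where $h$ is its own history.

This is a local algorithm. It has finitely many rounds, and port orders and edge randomness can be generated from vertex labels.

**Lemma 11.** Every vertex transcript has law $\nu$. For every $u>0$, each edge breaks with probability at most $2\big(u+\mathbb E_\pi\Theta/u+\sqrt\Delta\big)$.

*Proof.* We use an elementary fact. When two systems with independent randomness exchange symbols, the probability of a history is a product of one factor for each system. Consequently, given the history, the law of one system's next symbol does not depend on the other system's internal variables or program.

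For an edge $vv'$, the system seen by $v'$ consists of that edge and the subtree beyond it. We show by induction on $t$ that every such system answers according to $q_t$.

Suppose this holds before round $t$. The other $d-1$ systems seen by $v$ use independent randomness. The symbol sent by $v$ toward $v'$ in round $t$ therefore has conditional law $k_t$, given the past on the edge and on the side of $v'$.

If the edge is intact and $v$ has history $h$, then $v'$ has history $\bar h$. The delivered symbol has law $q_t(\cdot\mid\bar h_{<t})$, as required. If the edge is broken, the requirement holds by construction. This completes the induction. Each vertex thus talks to $d$ independent systems that answer according to $q$, so its transcript has law $\nu$.

At a given end of an intact edge, the conditional probability of a mismatch in round $t$ is $\theta_t$. The probability of a mismatch there in a round with $\sum_{t'\le t}\theta_{t'}\le u$ is therefore at most $u$. By Pinsker's and Markov's inequalities,
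$$\nu_1(\Theta>u)\le\pi(\Theta>u)+\sqrt\Delta\le\mathbb E_\pi\Theta/u+\sqrt\Delta .$$
Add these bounds for the two ends. ∎

*Completion of the proof.* Suppose that $\mu$ arises from an execution with at most $B'n$ messages, and that $\Delta\le2c_0$. Put
$$u=\big(2\sqrt{2B'c_0}+2c_0\big)^{1/2}.$$
By Lemmas 10 and 11, each edge breaks with probability at most $6u$.

The ball $\mathcal N(o)$ has fewer than $b$ edges. If none of them breaks, the type computed by the root is its true type in the output of the local algorithm. Hence
$$\alpha\ge\mathbb E_\nu\varphi-6bu\ge\mathbb E_\mu\varphi-(6b+1)u .$$
Choose $c_0\in(0,1]$ so that $(6b+1)u<\gamma$. This choice depends only on $d,R,B,\gamma$.

Since $\mathbb E_\mu\varphi=\Phi(\text{output})$, every execution in the event of Theorem 3 has $\Delta>2c_0$. There are $n^{O(1)}$ possible empirical laws, and Lemma 9 completes the proof. ∎
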